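# A Short Proof of the Flattening Theorem for Naive Bayesian Networks with Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomial constraints of a naive Bayesian network with two classes are generated by the $3\times3$ minors of the flattenings of its probability table. We give a short proof of this equality of ideals, for any number of features and any numbers of states. We use Raicu's colored graphs, but apply them to a counterexample of least degree. Every relation that leaves one vertex untouched can then be checked by substitution, and graphs with few edges are eliminated by the pigeonhole principle. The only outside input is the textbook highest weight theory of tensor powers. We also derive the constraints of three other networks studied by Garcia.

## 1 INTRODUCTION

Bayesian networks with hidden variables can be told apart by the polynomials that vanish on their observable distributions. The general theorem on such constraints in (Garcia 2004), announced in its introduction and stated in its Section 5, concerns the *naive Bayesian network* with two classes. It asserts that the $3\times3$ minors of flattenings generate the ideal of the model. We take this as the main theorem of that paper and prove it in full.

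The statement was conjectured in (Garcia, Stillman and Sturmfels 2005). Garcia attributes its proof to Landsberg and Manivel (2004), who established the set-theoretic version in general and the equality of ideals for three features. Four features were treated by Landsberg and Weyman (2007), and five by Allman and Rhodes (2008). The full theorem is due to Raicu (2012), whose proof is the only earlier one we know. He also treats Segre–Veronese varieties and decomposes their coordinate rings, which we do not attempt. Michałek, Oeding and Zwiernik (2015) gave a short proof of the weaker statement that the minors define the right projective scheme.

Our argument owes its outline to Raicu. He encodes highest weight vectors by colored graphs, shows that triangles and then all odd cycles vanish modulo the minors, and classifies connected bipartite graphs by the sizes of their sides. To do so he develops a theory of generic equations, using prolongations and Young symmetrizers, and derives the relations by combinatorial arguments on tableaux and graphs. We simplify this in three ways.

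1. We work in the least degree where the theorem could fail. There, any relation that holds with one vertex left free already follows from the minors (Proposition 5). Most relations between graphs thus need only be evaluated, not derived.
2. In that degree, primality and the pigeonhole principle exclude all weights with no more edges than vertices (Section 4.1). No normal form for such graphs is needed.
3. We write graphs as products of differences, following the classical symbolic method (see Kung and Rota 1984). One substitution formula then takes the place of generic equations and prolongations.

Section 2 states the theorem, and Sections 3 and 4 contain its entire proof. Section 5 treats the three further examples in (Garcia 2004).

## 2 NAIVE BAYESIAN NETWORKS AND FLATTENINGS

Let $X_1,\dots,X_n$ be the features, where $X_k$ takes values in $\{0,\dots,r_k-1\}$ and $r_k\ge2$. Let $K$ be a field of characteristic zero, and let $S=K[\theta_x]$ have one indeterminate for each joint state $x=(x_1,\dots,x_n)$. Denote by $Q$ the kernel of the ring homomorphism

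$$\theta_x\longmapsto \prod_{k=1}^n a_{k,x_k}+\prod_{k=1}^n b_{k,x_k}, \tag{1}$$

where the $a_{k,i}$ and $b_{k,i}$ are indeterminates. This homogeneous prime ideal is the ideal of the secant variety of $\mathbb P^{r_1-1}\times\cdots\times\mathbb P^{r_n-1}$.

Over $\mathbb R$, nonnegative parameters in (1) give exactly the nonnegative multiples of the distributions in the two-class model. These parameters are Zariski dense. Hence $Q$ is generated by the homogeneous constraints of the model, and adjoining $\sum_x\theta_x-1$ gives all its polynomial constraints.

For $A\subseteq[n]=\{1,\dots,n\}$, the *flattening* along $A$ is the matrix with entries $\theta_x$, whose rows are indexed by $(x_k)_{k\in A}$ and columns by $(x_k)_{k\notin A}$.

**Theorem 1.** *The ideal $Q$ is generated by the $3\times3$ minors of the flattenings. The flattenings with $|A|\le3$ suffice.*

The bound $|A|\le 3$ also appears in the scheme-theoretic result of Michałek, Oeding and Zwiernik (2015).

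Let $I$ be the ideal generated by the minors with $|A|\le3$. Under (1), each flattening becomes a sum of two matrices of rank one, so all its $3\times 3$ minors lie in $Q$. It remains to prove $Q\subseteq I$. Both ideals are defined over $\mathbb Q$ and commute with extension of scalars, so we may take $K=\mathbb C$.

## 3 CONSTRAINTS AND COLORED GRAPHS

### 3.1 SYMBOLIC NOTATION

Fix a degree $d$. To each *vertex* $u\in[d]$ attach a vector of indeterminates $z_u=(z_{u1},\dots,z_{un})$. We call $k$ the *color* of $z_{uk}$. Let $P_d$ be the space of polynomials of degree less than $r_k$ in each $z_{uk}$. Write $z_u^x=\prod_kz_{uk}^{x_k}$, and define a linear surjection $P_d\to S_d$ by

$$\big\langle z_1^{x^1}\cdots z_d^{x^d}\big\rangle=\theta_{x^1}\cdots\theta_{x^d}.$$

Renumbering the vertices does not change $\langle F\rangle$. We need two further properties.

First, call $F$ *$A$-alternating* if it is alternating under the permutations of some three vertices, acting only on the variables with colors in $A$. Then

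$$F\text{ is $A$-alternating and }|A|\le3\quad\Longrightarrow\quad\langle F\rangle\in I. \tag{2}$$

Indeed, $6F$ is the antisymmetrization of $F$. The antisymmetrization of a monomial maps to zero, or to a monomial times a $3\times3$ minor of the flattening along $A$.

Second, let $a,b\in\mathbb C^n$ and $s,t\in\mathbb C$. The table $\theta_x=sa^x+tb^x$ is of the form (1), and at this table

$$\langle F\rangle=\sum_{U\subseteq[d]}s^{|U|}\,t^{\,d-|U|}\,F(U;a,b). \tag{3}$$

Here $F(U;a,b)$ is the value of $F$ when $z_u=a$ for $u\in U$ and $z_u=b$ for $u\notin U$. For a monomial, (3) is the expansion of $\prod_u(sa^{x^u}+tb^{x^u})$, and the general case follows by linearity.

### 3.2 REDUCTION TO GRAPHS

A *graph* will be a loopless directed multigraph on $[d]$ with edges colored by $[n]$, in which the edges of each color form a matching. Cycles and connectedness ignore directions, and two parallel edges form a cycle. The *content* of a graph is $e=(e_1,\dots,e_n)$, where $e_k$ counts the edges of color $k$. Put $|e|=\sum_k e_k$.

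We identify a graph $\Gamma$ with the product of the differences

$$[uv]_k=z_{uk}-z_{vk}$$

over its edges $u\to v$, where $k$ is the color of the edge. This polynomial has degree at most one in each variable, and reversing an edge changes its sign. For example, if $n=d=2$, then $\langle[12]_1[12]_2\rangle=2(\theta_{00}\theta_{11}-\theta_{01}\theta_{10})$.

Let $E_k$ be the vector space with ordered basis $1,z,\dots,z^{r_k-1}$, and let $G=\prod_kGL(E_k)$. We use two standard facts (see Goodman and Wallach 2009, in particular Chapter 9).

* Finite-dimensional polynomial representations of $G$ are direct sums of irreducible ones, each generated by a highest weight vector.
* The highest weight vectors of weight $\lambda$ in $E_k^{\otimes d}$ are spanned by the *Specht polynomials*. To form one, split $[d]$ into blocks whose sizes are the column lengths of the partition $\lambda$, and multiply the $[uv]_k$ over all pairs $u<v$ lying in a common block.

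**Proposition 2.** *If $Q_d\ne I_d$, then some element of $Q_d\setminus I_d$ is a linear combination of polynomials $\langle\Gamma\rangle$, where the graphs $\Gamma$ all have the same content.*

*Proof.* The map $\langle\cdot\rangle$ is the natural $G$-equivariant surjection from $\bigotimes_kE_k^{\otimes d}$ to $\operatorname{Sym}^d(\bigotimes_kE_k)$. Both $I_d$ and $Q_d$ are $G$-stable. By complete reducibility, $Q_d\setminus I_d$ contains a highest weight vector, and this vector lifts to a highest weight vector of $P_d$, of weight $(\lambda^1,\dots,\lambda^n)$ say.

The lift is a combination of products of Specht polynomials, one for each color. If some $\lambda^k$ had a column of length at least three, each product would be $\{k\}$-alternating, and our vector would lie in $I$ by (2). So all blocks have size at most two, and the products are graphs with $e_k=\lambda^k_2$. □

### 3.3 THREE RULES FOR GRAPHS

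Let $u\to v$ be an edge of color $k$ and let $w$ be a third vertex. Let $y$ be the partner of $w$ in color $k$. In that color we have the Plücker identity

$$[uv][wy]=[uw][vy]+[wv][uy]. \tag{4}$$

If $w$ has no partner, we omit the factors containing $y$, and (4) remains true. Multiplying by the other edges writes the graph, up to sign, as a sum of two graphs of the same content. We call this the *exchange* of $uv$ with $w$.

**Proposition 3.** *A graph on $d$ vertices with at least $d-1$ edges is a linear combination of connected graphs of the same content.*

*Proof.* If the graph is disconnected, it has too many edges to be a forest. Exchange an edge $uv$ on a cycle with a vertex $w$ of another component. In both resulting graphs, the rest of the cycle connects $u$ to $v$, and each of $w$ and $y$ (if present) is joined to $u$ or $v$. Both graphs therefore have fewer components, and we conclude by induction. □

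**Proposition 4.** *If $\Gamma$ contains a triangle, then $\langle\Gamma\rangle\in I$.*

*Proof.* Let the edges $23$, $31$, $12$ have colors $k,l,m$, which are necessarily distinct. Let $y$ be the partner of $1$ in color $k$. With the same convention as in (4), put

$$f_1=[23]_k[1y]_k,\qquad f_2=[31]_k[2y]_k,\qquad f_3=[12]_k[3y]_k.$$

Then $f_1+f_2+f_3=0$, and a permutation $\pi$ of $\{1,2,3\}$ sends $f_i$ to $\operatorname{sgn}(\pi)f_{\pi(i)}$. Define $g_i$ by the same formulas in color $l$, with $y$ the partner of $2$. Define $h_i$ in color $m$, with $y$ the partner of $3$. Then $\Gamma=f_1g_2h_3R$, where $R$ does not involve the vertices $1,2,3$ in these three colors.

The linear relations give

$$f_1g_2-f_2g_1=f_2g_3-f_3g_2=f_3g_1-f_1g_3,$$

so this polynomial is $\{k,l\}$-alternating. The same holds for the other pairs of colors. By (2), the six polynomials $\langle f_{\pi(1)}g_{\pi(2)}h_{\pi(3)}R\rangle$ are congruent modulo $I$. The sum $\sum_\pi f_{\pi(1)}g_{\pi(2)}h_{\pi(3)}R$ is $\{k,l,m\}$-alternating, so $6\langle\Gamma\rangle\in I$. □

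No further computation with minors is needed. The remaining relations come from the next rule.

**Proposition 5.** *Suppose that $Q_{d-1}=I_{d-1}$. Let $F\in P_d$ have degree at most one in each variable, and let $v$ be a vertex. If $F$ vanishes whenever the vectors $z_u$ with $u\neq v$ take at most two distinct values, then $\langle F\rangle\in I$.*

*Proof.* Write $F=\sum_x z_v^xF_x$, with $F_x$ independent of $z_v$. Since $z_v$ is unrestricted, each $F_x$ vanishes whenever its $d-1$ arguments take at most two values. By (3), $\langle F_x\rangle$ vanishes at all tables of the form used there.

This polynomial involves only coordinates indexed by $\{0,1\}^n$. On those coordinates, every table (1) with all $a_{k,0}b_{k,0}\ne0$ has that form. By density, $\langle F_x\rangle\in Q_{d-1}=I_{d-1}$. Hence $\langle F\rangle=\sum_x\theta_x\langle F_x\rangle\in I$. □

## 4 POLYNOMIAL CONSTRAINTS FOR TWO CLASSES

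We now prove Theorem 1. Suppose that it fails, and let $d\geq 1$ be least with $Q_d\ne I_d$. Choose $\varphi\in Q_d\setminus I_d$ as in Proposition 2, and let $e$ be the content of its graphs.

### 4.1 GRAPHS WITH FEW EDGES

**Claim.** *We have $|e|>d$.*

*Proof.* Every monomial $\theta_{x^1}\cdots\theta_{x^d}$ of $\varphi$ satisfies $x^1+\cdots+x^d=e$. Suppose that $|e|\le d$. Then either some $x^u$ is zero, or all the $x^u$ are unit vectors. At most one monomial $\mu$ is of the second kind, so $\varphi=c\mu+\theta_{\mathbf 0}\psi$, with the first term absent if there is no such $\mu$.

The table with $\theta_{\mathbf 0}=0$ and all other entries $1$ is a difference of two tables of rank one. Thus $\varphi$ vanishes there, which gives $c=0$. Since $Q$ is prime and $\theta_{\mathbf 0}\notin Q$, we get $\psi\in Q_{d-1}=I_{d-1}$. This contradicts $\varphi\notin I$. □

### 4.2 GRAPHS WITH AN ODD CYCLE

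**Claim.** *If $\Gamma$ has content $e$ and contains an odd cycle, then $\langle\Gamma\rangle\in I$.*

*Proof.* If the vectors on an odd cycle take at most two values, then two adjacent ones agree and $\Gamma$ vanishes. So Proposition 5 applies whenever an odd cycle misses a vertex. Proposition 4 handles triangles.

In the remaining case, a shortest odd cycle is $1,2,\dots,d$ with $d\ge5$. Every edge joins consecutive vertices of this cycle, since a chord would give a shorter odd cycle. As $|e|>d$, we may assume that $1$ and $2$ are joined at least twice. Exchange one of these edges with the vertex $4$. The two resulting graphs contain the following cycles.

| Partner $y$ of $4$ | Term $[14][2y]$ | Term $[42][1y]$ |
|---|---|---|
| none | $1,4,5,\dots,d$ | $2,3,4$ |
| $3$ | $1,4,5,\dots,d$ | $1,2,3$ |
| $5$ | $1,2,5,\dots,d$ | $2,3,4$ |

Each cycle has length $d-2$ or $3$, so it is odd and misses a vertex. □

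### 4.3 CONNECTED BIPARTITE GRAPHS

For an integer $p$ with $d/2\le p<d$, put $U=[p]$ and $W=[d]\setminus U$. A graph has *type $p$* if it is connected, has content $e$, and has all its edges directed from $U$ to $W$. If such a graph exists, then $e_k\le|W|\le p$ for all $k$.

**Claim.** *The class of $\langle\Gamma\rangle$ modulo $I$ is the same for all graphs $\Gamma$ of type $p$.*

*Proof.* A spanning tree of $\Gamma$ has $d-1<2p$ edges, each with exactly one end in $U$. So it has a leaf in $U$, and deleting this leaf keeps $\Gamma$ connected. Whenever $\Gamma$ has type $p$ and $\Gamma-v$ is connected with $v\in U$, we say that the nonempty set $C$ of colors at $v$ *occurs*.

*(i) The class of $\langle\Gamma\rangle$ depends only on $C$.* After renumbering $U$, two graphs with the same $C$ have the same distinguished vertex $v$. Let the $z_u$ with $u\ne v$ take at most two values. By connectedness, both graphs vanish unless these vectors equal some $a$ throughout $U\setminus\{v\}$ and some $b$ throughout $W$. In that case both equal

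$$\prod_{k\in C}(z_{vk}-b_k)(a_k-b_k)^{e_k-1}\prod_{k\notin C}(a_k-b_k)^{e_k}.$$

Proposition 5 applies to their difference. Denote the common class by $N(C)$.

*(ii) If $C$ occurs, $|C|\ge2$, $k\in C$ and $e_k<p$, then $C\setminus\{k\}$ occurs and $N(C\setminus\{k\})=N(C)$.* Let $v\to w$ be the edge of color $k$ at $v$. Choose $u\in U$ with no edge of that color, and substitute

$$[vw]_k=[vu]_k+[uw]_k.$$

Deleting $v\to w$ leaves a connected bipartite graph with $u$ and $v$ on the same side. The first term therefore has an odd cycle and maps into $I$ by Section 4.2. The second term is a graph of type $p$ in which $C\setminus\{k\}$ occurs at $v$.

*(iii) All the classes $N(C)$ agree.* Every occurring set contains $C_0=\{k:e_k=p\}$. If $C_0\neq\emptyset$, then (ii) reduces every occurring set to $C_0$, and we are done. Otherwise (ii) reduces every occurring set to a singleton. It then suffices to show that if distinct singletons $\{k\}$ and $\{l\}$ occur, so does $\{k,l\}$, since (ii) gives $N(\{k\})=N(\{k,l\})=N(\{l\})$.

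Take a graph in which $\{k\}$ occurs at $v$. Delete $v$ and one edge of color $l$. What remains has $d-1$ vertices and $|e|-2\ge d-1$ edges, so it is a combination of connected graphs by Proposition 3. It is nonzero when $z_u=(1,\dots,1)$ on $U\setminus\{v\}$ and $z_u=\mathbf 0$ on $W$. One of the connected graphs is then nonzero at this point too, so all its edges join $U\setminus\{v\}$ to $W$. Direct them towards $W$.

This graph has fewer than $|W|$ edges of each of the colors $k$ and $l$. We can therefore join $v$ to $W$ by one edge of each of these colors, and $\{k,l\}$ occurs. □

### 4.4 END OF THE PROOF

By Section 4.1 and Proposition 3, $\varphi$ is a combination of images of connected graphs of content $e$. By Section 4.2, only the bipartite ones contribute modulo $I$. Each of these acquires a type after renumbering vertices and reversing edges. Choose one graph $\Gamma_p$ of each type that exists. Section 4.3 gives

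$$\varphi\equiv\sum_{p\ge d/2}c_p\langle\Gamma_p\rangle\pmod I. \tag{5}$$

Suppose that $p=d/2$ and $|e|$ is odd. Interchanging the sides of $\Gamma_p$ and reversing all its edges gives a graph of type $p$ with image $-\langle\Gamma_p\rangle$. Hence $2\langle\Gamma_p\rangle\in I$, and we omit this term from (5).

Evaluate (5) by (3), with $a=(1,\dots,1)$ and $b=\mathbf 0$. Both $\varphi$ and the elements of $I$ vanish. A connected bipartite graph has exactly two proper two-colorings of its vertices, so

$$0=\sum_{p}c_p\big(s^pt^{d-p}+(-1)^{|e|}s^{d-p}t^p\big)\qquad\text{for all }s,t.$$

The polynomials in parentheses are nonzero, and no two share a monomial. Thus all $c_p$ vanish and $\varphi\in I$. This contradiction proves Theorem 1. □

## 5 NETWORKS WITH THREE OBSERVED VARIABLES

Garcia (2004, Sections 5.1–5.3) also describes three networks in which $X_1,X_2,X_3$ are observed and $X_4$ is hidden. We number states from $1$ in this section and write $\theta_{ijk}$ for the observable probabilities. Let $Q_M\subset\mathbb R[\theta_{ijk}]$ be the ideal generated by the homogeneous constraints of the network $M$.

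### 5.1 QUADRICS AND CUBICS

Let $M$ be given by $X_1\perp\!\!\!\perp X_2\mid\{X_3,X_4\}$, with $X_4$ binary. Each slice with fixed $k$ is parametrized by (1) with $n=2$, and different slices have separate parameters. Over a field, the kernel of a tensor product of algebra homomorphisms is generated by the kernels of the factors. By Theorem 1, $Q_M$ is generated by the $3\times3$ minors of the slices.

Next let $M$ be given by $X_1\perp\!\!\!\perp\{X_3,X_4\}\mid X_2$. Its parametrization is $\theta_{ijk}\mapsto a_{ij}b_{jk}$, so $Q_M$ is spanned by differences of monomials with the same image. Two such monomials differ by permuting the indices $k$ among factors with the same $j$. Each transposition changes a monomial by a multiple of a $2\times2$ minor of a slice with fixed $j$. Hence these minors generate $Q_M$. In particular, the $2\times2$ minors of a generic matrix generate the prime ideal of matrices of rank at most one.

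### 5.2 SEXTICS

Let $M$ be the network with edges $X_4\to X_3\to X_2\to X_1$ and $X_4\to X_1$. Take $r_1=r_4=2$, $r_3=3$ and any $r_2$. Put $m_{jk}=\theta_{1jk}+\theta_{2jk}$ and $y_{jk}=\theta_{1jk}/m_{jk}$, and define the cubic polynomials

$$A_j=m_{j1}m_{j2}m_{j3}(y_{j1}-y_{j2}),\qquad B_j=m_{j1}m_{j2}m_{j3}(y_{j1}-y_{j3}).$$

Then $Q_M$ equals the ideal $L$ generated by the sextics $A_jB_{j'}-A_{j'}B_j$. For $r_2=3$ these are, up to sign, the three sextics displayed by Garcia. We do not address his remarks on larger $r_1$ or $r_3$.

*Proof.* On the cone over the model, the $m_{jk}$ are free and $y_{jk}=\beta_j+\alpha_j\lambda_k$, where $\lambda_k=P(X_4=1\mid X_3=k)$. These parameters range over a Zariski dense set. Where all $m_{jk}\ne0$, the functions $m_{jk},y_{j1},A_j,B_j$ are coordinates. In them, the closure of the cone is the locus where the matrix with columns $(A_j,B_j)$ has rank at most one. Thus $L\subseteq Q_M$, and by Section 5.1 equality holds after inverting the $m_{jk}$.

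It remains to see that the $m_{jk}$ are nonzerodivisors modulo $L$. The forms $A_j,B_j$ are coprime, and different $j$ use disjoint variables. So all these forms together make a homogeneous regular sequence, and $\mathbb R[\theta]$ is free over the polynomial subring $\mathbb R[A,B]$. Hence $\mathbb R[\theta]/L$ is free over the domain obtained from $\mathbb R[A,B]$ by killing the $2\times2$ minors. The elements $A_j$, $B_j$ and $A_j-B_j$ are therefore nonzerodivisors, and so are their respective factors $m_{j3}$, $m_{j2}$ and $m_{j1}$. □
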